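# Cohesive Oracles and Rice's Theorem for the Classification of Computable Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

A two-sided classifier reads the characteristic function of a computable language and decides in the limit whether the language belongs to a given class. Case, Kinber, Sharma and Stephan showed that the cofinite languages can be classified in this way only with a high oracle. The present paper determines how far this lower bound extends. An oracle classifies some nontrivial class of computable languages closed under finite variants iff it computes a cohesive set. Such oracles need not be high. The threshold is the same for every coarser $\Sigma_2$ equivalence relation on arbitrary languages under which some two computable languages are inequivalent. Every such oracle even classifies a nontrivial ideal of the polynomial-time Turing degrees of computable languages. Highness remains necessary for a nontrivial class closed under finite variants if the class is the restriction of a $\Delta_3$ collection of arbitrary languages. Exact oracle bounds are also obtained for classification with several classes.

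## 1 Introduction

Suppose that a machine is shown a computable language bit by bit and has to find out in the limit whether the language is cofinite, or regular, or decidable in polynomial time. Changing finitely many bits affects none of these properties, and this alone makes the task impossible. If $A$ has the property and $B$ does not, one copies $A$ until the machine says yes, then $B$ until it says no, and so on. The result is a computable language on which the machine diverges. This observation is an analogue of Rice's theorem, and we ask which oracles overcome it.

Classification in the limit has been studied by Wiehagen and Smith [20], Ben-David [2], Kelly [10] and Stephan [19], among others. The alternation argument above is familiar from the work of Ladner [12], Schöning [18] and Regan [16] on complexity classes. If a classifier has to converge on all languages, then the argument relativizes and no oracle helps.

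Case, Kinber, Sharma and Stephan [4] require convergence only on the computable languages. In their model an oracle can help, since the diagonal language is then computable only relative to the oracle. They proved that a high oracle makes every one-sided class two-sided and that the class of cofinite languages needs a high oracle [4, Theorems 6.1 and 6.2]. One might expect the same lower bound for every nontrivial class closed under finite variants. Our main result, Theorem 4.6, shows that the true bound is lower and that it does not depend on the notion of invariance.

> Let $E$ be a $\Sigma_2$ equivalence relation on arbitrary languages under which finite variants are equivalent and some two computable languages are inequivalent. Then an oracle classifies some nontrivial $E$-invariant class of computable languages iff it computes a cohesive set.

The closest degree-theoretic work is that of Jockusch and Stephan [8]. They found a cohesive set which is not high and characterized the jumps of cohesive degrees. They also showed that an oracle computes a set cohesive for the *primitive recursive* sets iff its jump separates all disjoint pairs of $\Sigma_2$ sets of numbers. Theorem 6.2 below shows that separating one-sided classes of computable languages corresponds to full cohesiveness. Lempp, Miller, Nies and Soskova [13] proved that computing a base of a nonprincipal ultrafilter on the computable sets requires a high oracle. Ultrafilters appear here too, but only membership in them has to be decided, and only in the limit.

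The paper is organized as follows. Section 2 contains the definitions and the facts which are used later.

In Section 3 we prove the lower bound. If a non-high oracle classifies a nontrivial class closed under finite variants, then a suitable section of this class is an ultrafilter. It follows that the lower bound of [4] holds for all nontrivial classes which are closed under finite variants and have a $\Delta_3$ definition on arbitrary languages.

Section 4 gives the matching construction. For every r-cohesive set $C$ we exhibit a real number, computable in the limit from $C$, to which no computable sequence of rationals converges along $C$. Together with a compactness argument, this yields classes which are closed under a prescribed $\Sigma_2$ rule, for example under joins and polynomial-time reductions. Section 5 shows that two natural weakenings of the hypotheses make the results false.

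Finally, Section 6 deals with disjoint, uniformly one-sided classes. Separating finitely many, separating infinitely many and excluding one of infinitely many require exactly a cohesive set, a high oracle and a strongly hyperimmune set, respectively.

## 2 Basic Definitions and Facts

A *language* is a subset of $\mathbb N$ and is identified with its characteristic sequence. We write $X[n,\ell)$ for the string $X(n)\ldots X(\ell-1)$ and $X{\upharpoonright}\ell$ for $X[0,\ell)$. The symbol $\preceq$ denotes the prefix relation and $\subseteq^*$ denotes inclusion up to finitely many elements. A *tree* is a set of strings closed under prefixes, and paths are always infinite. $K$ is the halting problem. The set $I$ of indices of total $\{0,1\}$-valued computable functions is $\Pi_2$, so $I\le_T K'$. Unexplained notation follows Odifreddi [15].

A *class* is a set of computable languages. It is *nontrivial* iff it contains some but not all of them. A *collection* is a set of arbitrary languages, and its *restriction* is the class of its computable members. For collections and for relations between languages, $\Sigma_n$, $\Pi_n$ and $\Delta_n$ refer to the arithmetical hierarchy on Cantor space.

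**Definition 2.1** [4] A class $\mathcal A$ is *two-sided relative to* $U$ iff there is a total $U$-computable function $M:\{0,1\}^*\to\{0,1\}$ with
$$\lim_n M(X{\upharpoonright}n)=\mathcal A(X)\quad\text{for every computable }X.$$
In this case we also say that $U$ *classifies* $\mathcal A$. The class is *one-sided* iff there is a total computable $H:\{0,1\}^*\to\{0,1\}$ such that a computable $X$ is in $\mathcal A$ exactly when $H(X{\upharpoonright}n)=1$ for almost all $n$.

The one-sided classes are just the restrictions of the $\Sigma_2$ collections.

**Definition 2.2** An infinite set $C$ is *r-cohesive* iff $C\subseteq^*R$ or $C\subseteq^*\overline R$ for every computable $R$. It is *cohesive* iff this holds for every recursively enumerable $R$. It is *strongly hyperimmune* iff no total computable function maps $C$ onto $\mathbb N$. An oracle $U$ is *high* iff $K'\le_T U'$, and it is called a *cohesive oracle* iff it computes an r-cohesive set.

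Every r-cohesive set is strongly hyperimmune: if $f(C)=\mathbb N$, then $\{x:f(x)\text{ is even}\}$ splits $C$ into two infinite parts. The following results are known.

**Fact 2.3**

(a) (Martin [14]) *An oracle is high iff it computes a function which dominates every computable function.*

(b) (Adleman and Blum [1]) *Every high oracle computes a learner $L$ such that, for every computable language $X$, the values $L(X{\upharpoonright}n)$ converge to some $e$ with $\varphi_e=X$.*

(c) (Jockusch [7]) *Every high oracle is cohesive.*

(d) (Jockusch and Stephan [8]) *The r-cohesive sets and the cohesive sets have the same Turing degrees. There is a cohesive set $C$ with $C''\equiv_T K'$, and such a set is not high.*

By (d), an oracle is cohesive iff it computes a cohesive set. We need one standard consequence of highness and one of its failure.

**Fact 2.4** *If $U$ is high and $D=\{e\in I:\varphi_e\in\mathcal A\}$ satisfies $D\le_T U'$, then $U$ classifies $\mathcal A$.*

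**Proof** The Limit Lemma gives a $U$-computable approximation $D_0,D_1,\ldots$ to $D$. With $L$ from Fact 2.3(b), let $M(\sigma)=D_{|\sigma|}(L(\sigma))$. ∎

**Fact 2.5** *If $U$ is not high and $g$ is a total $U$-computable function, then there is a computable sequence $0=n_0<n_1<\cdots$ such that $g(n_m)\le n_{m+1}$ for infinitely many $m$.*

**Proof** By enlarging $g$, we may assume that it is nondecreasing. Fact 2.3(a) gives a computable $f$ with $f(n)\ge g(g(n))$ for infinitely many $n$. We may take $f$ strictly increasing with $f(n)>n$. Let $n_0=0$ and $n_{m+1}=f(n_m)$.

Assume that $g(n_m)>n_{m+1}$ for almost all $m$. Then, for all large $n$ and the $m$ with $n_m\le n<n_{m+1}$,
$$g(g(n))\ge g(g(n_m))\ge g(n_{m+1})>n_{m+2}=f(n_{m+1})>f(n).$$
This contradicts the choice of $f$. ∎

## 3 Lower Bounds for Classes Closed Under Finite Variants

Let $A$ and $B$ be computable. A class *distinguishes the tails* of $A$ and $B$ iff it contains every finite variant of $A$ and no finite variant of $B$. Every nontrivial class closed under finite variants does so for some $A$ and $B$.

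If $C$ is r-cohesive, then the computable sets $R$ with $C\subseteq^*R$ form an ultrafilter which distinguishes the tails of $\mathbb N$ and $\emptyset$. The oracle $C$ classifies it by outputting the input bit at the largest element of $C$ seen so far. The next theorem says that, for non-high oracles, this example occurs inside every other one.

The passage to a fixed partition into intervals has a set-theoretic counterpart in the work of Kamburelis and Węglorz [9] on splitting families. See [3] for the general analogy between cardinal characteristics and oracles.

**Theorem 3.1** *Let $\mathcal A$ distinguish the tails of the computable languages $A$ and $B$, and let $U$ classify $\mathcal A$. Then $U$ is cohesive.*

*If $U$ is not high, then there are moreover an r-cohesive set $C\le_T U$ and a computable sequence $0=n_0<n_1<\cdots$ such that*
$$\Gamma(R)\in\mathcal A\iff C\subseteq^*R\qquad\text{for every computable }R.$$
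*Here $\Gamma(R)$ agrees on $[n_m,n_{m+1})$ with $A$ if $m\in R$ and with $B$ otherwise.*

**Proof** By Fact 2.3(c) we may assume that $U$ is not high. Let $M$ be a $U$-computable classifier for $\mathcal A$. Let $g(n)$ be the least $\ell>n$ such that
$$M(\sigma A[n,\ell))=1\quad\text{and}\quad M(\sigma B[n,\ell))=0\qquad\text{for all }\sigma\in\{0,1\}^n.$$
This condition concerns finitely many finite variants of $A$ and $B$. Since $M$ converges correctly on each of them, every large $\ell$ satisfies it. So $g$ is total and $U$-computable.

Take the sequence from Fact 2.5 and let
$$C=\{m:g(n_m)\le n_{m+1}\}.$$
This set is infinite and $U$-computable. For $m\in C$, the interval $[n_m,g(n_m))$ lies inside $[n_m,n_{m+1})$. Hence
$$M\bigl(\Gamma(R){\upharpoonright}g(n_m)\bigr)=R(m)\qquad\text{for all }m\in C\text{ and all }R.$$
If $R$ is computable, then so is $\Gamma(R)$, and $M$ converges on it. Therefore $R(m)=\mathcal A(\Gamma(R))$ for almost all $m\in C$. This shows that $C$ is r-cohesive and proves the equivalence. ∎

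Cooper [5] showed that cohesive sets below $K$ are high. So among the oracles $U\le_T K$, highness is necessary for every nontrivial class closed under finite variants. It is also necessary, among all oracles, when the class has a sufficiently simple definition.

**Theorem 3.2** *Let $\mathcal A$ be the restriction of a $\Delta_3$ collection $\mathcal D$, and let $\mathcal A$ distinguish the tails of two computable languages. Then $U$ classifies $\mathcal A$ iff $U$ is high.*

**Proof** ($\Leftarrow$): The set $\{e\in I:\varphi_e\in\mathcal D\}$ is $\Delta_3$ and hence computable relative to $K'$. So Fact 2.4 applies.

($\Rightarrow$): Assume that a non-high oracle classifies $\mathcal A$, and take $C$ and $\Gamma$ from Theorem 3.1. The operator $\Gamma$ is computable and is defined on all languages. So $\Gamma^{-1}(\mathcal D)$ and its complement are both countable unions of $\Pi_2$ collections. By the Baire category theorem, one of these $\Pi_2$ collections, say $\mathcal G$, is dense above some string $\sigma$. Choose uniformly recursively enumerable sets of strings $V_0,V_1,\ldots$ such that $X\in\mathcal G$ iff $X$ has a prefix in every $V_i$.

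For a string or language $X$ extending $\sigma$, let $X^*$ result from $X$ by flipping all bits after $\sigma$. By density, for every $i$, every $\tau\succeq\sigma$ has an extension with a prefix in $V_i$. Apply this first to $\tau$ and then to the flipped version of the result. This shows that $\tau$ has a proper extension $\eta$ such that both $\eta$ and $\eta^*$ have a prefix in $V_i$. Such an $\eta$ can be found by search.

Doing this for $i=0,1,\ldots$ gives a computable $R$ with $R,R^*\in\mathcal G$. Thus $\mathcal A(\Gamma(R))=\mathcal A(\Gamma(R^*))$. But $R^*$ is a finite variant of $\overline R$, so exactly one of $C\subseteq^*R$ and $C\subseteq^*R^*$ holds. This contradicts Theorem 3.1. ∎

Every finite Boolean combination of one-sided classes is the restriction of a $\Delta_3$ collection. The lower bound for the cofinite languages [4, Theorem 6.2] is therefore a special case of Theorem 3.2.

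## 4 Classification of Invariant Classes

The ultrafilter of Section 3 is closed under finite variants, but it depends on individual bits and is not preserved even by a shift. To obtain more invariance, we assign a real number to each computable language by taking a limit along $C$, and we compare this number with a threshold. Such a comparison can diverge when the number equals the threshold. The next theorem supplies a threshold for which this never happens.

Convergence along cohesive sets is a known tool; see Kreuzer [11]. The diagonal step follows the pattern of Tennenbaum's theorem, whose relatives for cohesive powers are studied in [6].

**Theorem 4.1** *Let $C$ be r-cohesive and let*
$$t_C=\sum_{x\in C'}2^{-x-1}.$$
*Then $0<t_C<1$. For every computable sequence $q_0,q_1,\ldots$ of rationals in $[0,1]$, the limit $\lim_{k\in C}q_k$ exists and differs from $t_C$.*

**Proof** Since $C'$ is not computable, $t_C$ is irrational, and so $0<t_C<1$. If the limit did not exist, some rational $p$ would lie strictly between the lower and the upper limit. Then the computable set $\{k:q_k<p\}$ would split $C$ into two infinite parts.

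Assume now that the limit is $t_C$. Let $\tau_k$ be the lexicographically first string of length $k$ with
$$0.\tau_k\le q_k\le 0.\tau_k+2^{-k},$$
where $0.\tau_k$ is read in binary. For each $j$, the number $t_C$ is an interior point of the dyadic interval belonging to $C'{\upharpoonright}j$. Hence
$$C'{\upharpoonright}j\preceq\tau_k\qquad\text{for almost all }k\in C.\tag{1}$$

Let $R_e$ be the set of all $k$ such that $\varphi_e^{\tau_k}(e)$ outputs $0$ within $k$ steps, querying only positions below $k$. These sets are uniformly computable. Since $C$ is r-cohesive,
$$D(e)=\lim_{k\in C}R_e(k)$$
exists for every $e$, and $D\le_T C'$ by the Limit Lemma. Choose $e$ with $D=\varphi_e^{C'}$. The computation $\varphi_e^{C'}(e)$ uses a finite part of its oracle. So (1) gives $R_e(k)=1-D(e)$ for almost all $k\in C$, contrary to the definition of $D(e)$. ∎

**Corollary 4.2** *Let $C$ be r-cohesive and let $\ell_0,\ell_1,\ldots$ be a computable sequence with $\ell_k\ge k$. Let the rational $q_k(X)\in[0,1]$ be computable from $k$ and $X{\upharpoonright}\ell_k$. Then $\rho(X)=\lim_{k\in C}q_k(X)$ exists for every computable $X$, and $C$ classifies the class $\{X:\rho(X)<t_C\}$.*

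**Proof** Enumerating $C'$ relative to $C$ gives a $C$-computable sequence of rationals $t_0,t_1,\ldots$ converging to $t_C$. On input $X{\upharpoonright}n$, the classifier takes the largest $k\in C$ with $\ell_k\le n$ and outputs $1$ iff $q_k(X)<t_n$. It outputs $0$ if there is no such $k$. For computable $X$, the two sides of the inequality converge to $\rho(X)$ and $t_C$. These numbers differ by Theorem 4.1, so the output is eventually correct. ∎

**Example 4.3** Let $q_k(X)=|X\cap\{0,\ldots,k\}|/(k+1)$. The resulting class contains $\emptyset$ and omits $\mathbb N$. Membership in it is the same for any two computable languages whose symmetric difference has density $0$. Together with Theorem 3.1, this shows that exactly the cohesive oracles classify some nontrivial class with this invariance.

In general no numerical invariant is given in advance, and one has to be constructed from the closure condition.

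**Definition 4.4** A *rule* is a $\Sigma_2$ relation $\Theta(X_1,\ldots,X_r,Y)$ on arbitrary languages, where $r\ge1$. If it holds, then $Y$ is *derived* from $X_1,\ldots,X_r$. The *hull* of a collection $\mathcal S$ is the least collection which includes $\mathcal S$ and contains every language derived from its members. A class is *closed under* $\Theta$ iff it contains every computable language derived from its members.

The proof of the next theorem grades strings by the number of derivation steps needed to reach them. A similar grading occurs in Rosendal's work [17] on $\sigma$-compact relations.

**Theorem 4.5** *Let $\Theta$ be a rule. Let $\mathcal S$ and $\mathcal T$ be $\Sigma_2$ collections such that the hull of $\mathcal S$, formed among all languages, is disjoint from $\mathcal T$. Then every cohesive oracle classifies some class which is closed under $\Theta$, contains all computable members of $\mathcal S$ and contains no member of $\mathcal T$.*

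**Proof** Write $X\in\mathcal S\iff(\exists i)(\forall n)\,P(i,X{\upharpoonright}n)$ with $P$ computable, and let
$$S_k=\{\sigma:(\exists i\le k)(\forall\tau\preceq\sigma)\,P(i,\tau)\}.$$
These are uniformly computable trees. Every path of $S_k$ is in $\mathcal S$, and every member of $\mathcal S$ is a path of almost all $S_k$. Define trees $T_k$ for $\mathcal T$ and $\Theta_k$ for $\Theta$ in the same way. The nodes of $\Theta_k$ are $(r+1)$-tuples of strings of equal length. Now let $L_{k,0}=S_k$ and
$$L_{k,j+1}=L_{k,j}\cup\{\tau:(\exists\sigma_1,\ldots,\sigma_r\in L_{k,j})\,[(\sigma_1,\ldots,\sigma_r,\tau)\in\Theta_k]\}.$$
The quantifier ranges only over strings of length $|\tau|$, so the $L_{k,j}$ are again uniformly computable trees.

We claim that every path of $L_{k,j}$ lies in the hull of $\mathcal S$. This is clear for $j=0$. For the induction step, let $Y$ be a path of $L_{k,j+1}$ which is not a path of $L_{k,j}$. Consider, for all $n$, the tuples $(\sigma_1,\ldots,\sigma_r)$ of strings in $L_{k,j}$ with
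$$(\sigma_1,\ldots,\sigma_r,Y{\upharpoonright}n)\in\Theta_k.$$
They form an infinite, finitely branching tree. König's Lemma gives paths $X_1,\ldots,X_r$ of $L_{k,j}$ from which $Y$ is derived. These paths lie in the hull by induction, and hence so does $Y$.

By the claim, the tree $L_{k,k}\cap T_k$ has no path and is therefore finite. So one can compute the least $\ell_k\ge k$ such that this tree has no string of length $\ell_k$. Define
$$d_k(X)=\begin{cases}\min\{j\le k:X{\upharpoonright}\ell_k\in L_{k,j}\}&\text{if there is such a }j;\\ k+1&\text{otherwise,}\end{cases}$$
and let $q_k(X)=d_k(X)/(k+1)$. These functions have three properties.

- If $X\in\mathcal S$, then $q_k(X)=0$ for almost all $k$, since $X$ is a path of almost all $S_k$.
- If $X\in\mathcal T$, then $q_k(X)=1$ for almost all $k$, by the choice of $\ell_k$.
- If $Y$ is derived from $X_1,\ldots,X_r$, then $d_k(Y)\le1+\max_i d_k(X_i)$ for almost all $k$.

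For the third property, let $k$ be so large that $(X_1,\ldots,X_r,Y)$ is a path of $\Theta_k$, and let $j=\max_i d_k(X_i)$. If $j<k$, then $Y{\upharpoonright}\ell_k\in L_{k,j+1}$. If $j\ge k$, then $d_k(Y)\le k+1\le j+1$.

Let $C$ be an r-cohesive set computable from the given oracle, and let $\rho(X)=\lim_{k\in C}q_k(X)$ for computable $X$. Then $\rho$ is $0$ on the computable members of $\mathcal S$ and $1$ on those of $\mathcal T$. Since $1/(k+1)$ tends to $0$, the third property gives
$$\rho(Y)\le\max_i\rho(X_i)$$
whenever a computable $Y$ is derived from computable $X_1,\ldots,X_r$. So the class $\{X:\rho(X)<t_C\}$ has all required properties, and $C$ classifies it by Corollary 4.2. ∎

For an equivalence relation $E$, a class is *$E$-invariant* iff it contains every computable language equivalent to one of its members.

**Theorem 4.6** *Let $E$ be a $\Sigma_2$ equivalence relation on arbitrary languages under which finite variants are equivalent and some two computable languages are inequivalent. For an oracle $U$ the following are equivalent:*

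(a) *$U$ is cohesive.*

(b) *For any inequivalent computable $A$ and $B$, the oracle $U$ classifies an $E$-invariant class which contains $A$ and omits $B$.*

(c) *$U$ classifies some nontrivial $E$-invariant class.*

**Proof** For (a $\Rightarrow$ b), apply Theorem 4.5 to the rule $E$ with $\mathcal S=\{A\}$ and $\mathcal T=\{B\}$. The hull of $\mathcal S$ consists of the languages equivalent to $A$. The implication (b $\Rightarrow$ c) is immediate, and (c $\Rightarrow$ a) follows from Theorem 3.1. ∎

Rules with several premises give stronger closure properties. Let $\le^p_T$ be polynomial-time Turing reducibility, with numbers written in binary. Call a class an *ideal* iff it contains every $Y\le_T^p X_1\oplus X_2$ whenever it contains $X_1$ and $X_2$.

**Corollary 4.7** *Let $A$ and $B$ be computable with $B\not\le_T^pA$. An oracle classifies some ideal which contains $A$ and omits $B$ iff it is cohesive.*

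**Proof** The relation $Y\le^p_TX_1\oplus X_2$ is a rule, since it says that some clocked oracle machine is correct on all inputs. The hull of $\{A\}$ is $\{Y:Y\le_T^pA\}$, which omits $B$. So Theorem 4.5 gives one direction. Ideals are closed under finite variants, so Theorem 3.1 gives the other. ∎

The class classified here cannot be prescribed. For instance, the class of polynomial-time decidable languages needs a high oracle by Theorem 3.2, although every cohesive oracle classifies some nontrivial ideal which includes it.

Case, Kinber, Sharma and Stephan also consider *BC-style* classifiers, which output trial-and-error programs. By [4, Theorem 7.3], a class has such a classifier iff it is two-sided relative to $K$, and this holds iff the class and its complement among the computable languages both have $\Sigma_3$ index sets. These classes are thus $\Delta_3$ as far as computable languages are concerned. Theorem 3.2 does not extend to them.

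**Theorem 4.8** *There is a nontrivial ideal which is BC-style classifiable and is two-sided relative to a non-high oracle. No such ideal is the restriction of a $\Delta_3$ collection.*

**Proof** Take a cohesive set $C$ with $C''\equiv_TK'$. By Corollary 4.7, it classifies a nontrivial ideal $\mathcal A$. For $e\in I$, the value $\mathcal A(\varphi_e)$ is computable uniformly from $C'$. Since $C'\le_T K'$ and $I\le_TK'$, Fact 2.4 applies with $U=K$. So $\mathcal A$ is two-sided relative to $K$. The second statement follows from Theorem 3.2. ∎

## 5 Limits of the Construction

Theorem 4.6 already fails for Boolean combinations of $\Sigma_2$ relations.

**Example 5.1** Call two languages equivalent iff both or neither of them are cofinite. The only nontrivial invariant classes are the class of cofinite languages and its complement. Both need a high oracle.

Theorem 4.5 forms the hull among all languages, although its conclusion concerns only computable ones. It is natural to assume merely that some closed separating class exists. Under this weaker assumption even the oracle $K$ is insufficient, and the exact bound can be determined.

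For $b\in\{0,1\}$ let $Z_b=\{x:\varphi_x^{K'}(x)=b\}$. These are disjoint $\Sigma_3$ sets. An oracle $V$ has *PA degree relative to* $K'$ iff it computes a set which includes $Z_1$ and is disjoint from $Z_0$. It is standard that this holds iff $V$ computes a path of every infinite $K'$-computable binary tree, and that it implies $K'<_TV$; see [15].

**Theorem 5.2** *For an oracle $U$ the following are equivalent:*

(a) *For every rule $\Theta$ and all one-sided classes $\mathcal B_0,\mathcal B_1$: if some class closed under $\Theta$ includes $\mathcal B_1$ and is disjoint from $\mathcal B_0$, then $U$ classifies such a class.*

(b) *$U'$ has PA degree relative to $K'$.*

**Proof** (b $\Rightarrow$ a): Consider the sets $D\subseteq I$ which satisfy the following conditions for all indices in $I$.

- If $\varphi_e=\varphi_{e'}$, then $D(e)=D(e')$.
- If $\varphi_e\in\mathcal B_b$, then $D(e)=b$.
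- If $\Theta(\varphi_{e_1},\ldots,\varphi_{e_r},\varphi_e)$ holds and $e_1,\ldots,e_r\in D$, then $e\in D$.

Each instance of a condition concerns finitely many values of $D$, and $K'$ decides whether the instance is imposed. So these sets are the paths of a $K'$-computable binary tree. They are exactly the sets $\{e\in I:\varphi_e\in\mathcal A\}$ for the classes $\mathcal A$ sought. By assumption the tree has a path, and so it has one computable from $U'$. Since (b) implies that $U$ is high, Fact 2.4 applies.

(a $\Rightarrow$ b): Fix an infinite computable binary tree without computable paths. The minimal strings outside this tree form an infinite, computable, prefix-free set of nonempty strings. List it computably and without repetition as $w_0,w_1,\ldots$. Every computable language begins with some $w_i$, and the remainder is again computable. So every computable language is, in a unique way, an infinite concatenation of these strings.

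Choose computable predicates $P_b$ with
$$x\in Z_b\iff(\exists u)(\forall v)(\exists z)\,P_b(x,u,v,z).$$
Let $\mathcal B_b$ consist of the computable languages
$$0^x\,1\,w_u\,w_{z_0}\,w_{z_1}\ldots\qquad\text{such that }P_b(x,u,v,z_v)\text{ holds for all }v.$$
This class is one-sided: the classifier outputs $1$ iff it has seen a $1$ and has seen no violation of the condition. Furthermore, $\mathcal B_b$ has a member with minimum $x$ iff $x\in Z_b$. Indeed, a member supplies the witnesses for $x\in Z_b$. Conversely, for a suitable $u$, the least witnesses $z_v$ form a computable sequence.

Let $\Theta(X,Y)$ say that $X$ and $Y$ are nonempty and have the same minimum. The class of computable languages with minimum in $Z_1$ is closed under $\Theta$, includes $\mathcal B_1$ and is disjoint from $\mathcal B_0$. By (a), $U$ classifies a class $\mathcal A$ with the same properties. Closure under $\Theta$ gives $\mathcal A(\{x\})=b$ for all $x\in Z_b$. The set $\{x:\{x\}\in\mathcal A\}$ is computable from $U'$, so (b) holds. ∎

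A rule only demands that certain languages be in the class when others are. The methods of Section 4 do not cover conditions which force languages onto opposite sides, and we leave the simplest such case open.

**Problem** Let $G$ be a $\Sigma_2$ graph on arbitrary languages without odd cycles. Does every cohesive oracle classify a class which contains exactly one endpoint of each edge between computable languages?

## 6 Classification with Several Classes

In the model of Wiehagen and Smith [20], a machine has to tell which of several classes contains its input. We combine this with the requirement of [4] that the machine converge on every computable language.

**Definition 6.1** A *family* is a sequence $(\mathcal A_i)_{i\in J}$ of pairwise disjoint classes with uniformly computable one-sided classifiers, where $J=\{0,\ldots,k\}$ or $J=\mathbb N$. Let $M:\{0,1\}^*\to J$ converge on every computable language. Then $M$ is a *separator* iff, for all $i$, it converges to $i$ on every member of $\mathcal A_i$. It is an *excluder* iff, for all $i$, it converges to $i$ on no member of $\mathcal A_i$.

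An excluder thus only has to name one class which does not contain the input.

**Theorem 6.2** *Let $U$ be an oracle and let $k\ge1$.*

(a) *Every family with $J=\{0,\ldots,k\}$ has a $U$-computable separator iff $U$ is cohesive.*

(b) *Every family with $J=\mathbb N$ has a $U$-computable separator iff $U$ is high.*

(c) *Every family with $J=\mathbb N$ has a $U$-computable excluder iff $U$ computes a strongly hyperimmune set.*

**Proof** ($\Leftarrow$): Let $c_i(\sigma)$ count the prefixes of $\sigma$ on which the one-sided classifier for $\mathcal A_i$ outputs $0$. Among the $i\in J$ with $i\le n$, let $f_X(n)$ be the least one which minimizes $i+c_i(X{\upharpoonright}n)$. The function $f_X$ is computable whenever $X$ is.

If $X\in\mathcal A_i$, then $f_X(n)=i$ for almost all $n$. To see this, let $b$ bound $i+c_i(X{\upharpoonright}n)$ for all $n$. Once $n\ge i$, no $j>b$ attains the minimum. For each of the finitely many $j\le b$ with $j\ne i$, the count $c_j(X{\upharpoonright}n)$ tends to infinity because $X\notin\mathcal A_j$.

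For (a), let $C\le_TU$ be r-cohesive. On input $X{\upharpoonright}\ell$, output $f_X(n)$ for the largest $n\le\ell$ in $C\cup\{0\}$. For computable $X$, the function $f_X$ has finite range and is therefore eventually constant on $C$. So this machine is a separator.

For (b), given $e\in I$, the oracle $K'$ decides whether $\varphi_e$ lies in some $\mathcal A_i$ and, if so, finds this $i$. Let $D(e)$ be this $i$, and let $D(e)=0$ in all other cases. Then $D\le_TU'$, and the machine from the proof of Fact 2.4 is a separator.

For (c), let $C\le_TU$ be strongly hyperimmune. On input $X{\upharpoonright}\ell$, output the least number outside $\{f_X(n):n\in C,\ n\le\ell\}$. For computable $X$ we have $f_X(C)\ne\mathbb N$, so the output converges to the least $i\notin f_X(C)$. Since $C$ is infinite, $X\notin\mathcal A_i$.

($\Rightarrow$): Fix uniformly computable languages $A_0,A_1,\ldots$ of which no two are finite variants, and let $\mathcal A_i$ consist of the finite variants of $A_i$. These classes form a family: the classifier for $\mathcal A_i$ outputs $1$ iff the last input bit agrees with $A_i$.

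For (a), consider the computable languages on which a given $U$-computable separator converges to $0$. They form a class which is two-sided relative to $U$ and distinguishes the tails of $A_0$ and $A_1$. So Theorem 3.1 applies.

For (b) and (c) we may assume that $U$ is not high; in the case of (c) this uses Fact 2.3(c) and the remark after Definition 2.2. Let $M$ be the given separator or excluder. Let $g(n)$ be the least $\ell>n$ such that, for all $i\le n$ and all $\sigma\in\{0,1\}^n$,
$$M(\sigma A_i[n,\ell))=i\ \text{ in case (b)},\qquad M(\sigma A_i[n,\ell))\ne i\ \text{ in case (c)}.$$
As in Theorem 3.1, $g$ is total and $U$-computable. Take $n_0,n_1,\ldots$ from Fact 2.5, so that $C=\{m:g(n_m)\le n_{m+1}\}$ is infinite and $U$-computable. For a computable function $h$, let $X_h$ be the computable language which agrees with $A_{h(m)}$ on $[n_m,n_{m+1})$ for every $m$.

In case (b), take $h(m)=m$. Since $m\le n_m$, the machine outputs $m$ on $X_h{\upharpoonright}g(n_m)$ for every $m\in C$. So it diverges on $X_h$, which is a contradiction. Hence $U$ must be high.

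In case (c), assume that a computable $f$ maps $C$ onto $\mathbb N$. Let $h(m)$ be the first component of the pair coded by $f(m)$. Then $h$ takes every value infinitely often on $C$. Let $i$ be the limit of $M$ on $X_h$. There are infinitely many $m\in C$ with $h(m)=i\le n_m$, and each of them satisfies $M(X_h{\upharpoonright}g(n_m))\ne i$. This is a contradiction, so $C$ is strongly hyperimmune. ∎

Thus the high oracle in [4, Theorem 6.1] can be lowered to a cohesive one, and no further, if one only wants to separate two disjoint one-sided classes.

## References

[1] Leonard Adleman and Manuel Blum: Inductive Inference and Unsolvability. *Journal of Symbolic Logic* 56 (1991) 891–900.

[2] Shai Ben-David: Can Finite Samples Detect Singularities of Real-Valued Functions? *Proceedings of the 24th ACM Symposium on Theory of Computing* (1992) 390–399.

[3] Jörg Brendle, Andrew Brooke-Taylor, Keng Meng Ng and André Nies: An Analogy Between Cardinal Characteristics and Highness Properties of Oracles. *Proceedings of the 13th Asian Logic Conference*, World Scientific, 2015. arXiv:1404.2839.

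[4] John Case, Efim Kinber, Arun Sharma and Frank Stephan: On the Classification of Computable Languages. Theorem numbers refer to the full-length manuscript. Conference version: *STACS 1997*, Springer LNCS 1200, 225–236. Journal version: On the Classification of Recursive Languages, *Information and Computation* 192 (2004) 15–40.

[5] S. Barry Cooper: Jump Equivalence of the $\Delta^0_2$ Hyperhyperimmune Sets. *Journal of Symbolic Logic* 37 (1972) 598–600.

[6] David Gonzalez and Paul Shafer: Tennenbaum-like Theorems for Cohesive Powers. arXiv:2608.04654 (2026).

[7] Carl Jockusch: Upward Closure and Cohesive Degrees. *Israel Journal of Mathematics* 15 (1973) 332–335.

[8] Carl Jockusch and Frank Stephan: A Cohesive Set Which Is Not High. *Mathematical Logic Quarterly* 39 (1993) 515–530. Correction in 43 (1997) 569.

[9] Anastasis Kamburelis and Bogdan Węglorz: Splittings. *Archive for Mathematical Logic* 35 (1996) 263–277.

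[10] Kevin Kelly: *The Logic of Reliable Inquiry.* Oxford University Press, 1996.

[11] Alexander Kreuzer: The Cohesive Principle and the Bolzano–Weierstraß Principle. *Mathematical Logic Quarterly* 57 (2011) 292–298.

[12] Richard Ladner: On the Structure of Polynomial Time Reducibility. *Journal of the ACM* 22 (1975) 155–171.

[13] Steffen Lempp, Joseph Miller, André Nies and Mariya Soskova: Maximal Towers and Ultrafilter Bases in Computability Theory. *Journal of Symbolic Logic* 88 (2023). arXiv:2106.00312.

[14] Donald Martin: Classes of Recursively Enumerable Sets and Degrees of Unsolvability. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 12 (1966) 295–310.

[15] Piergiorgio Odifreddi: *Classical Recursion Theory.* North-Holland, Amsterdam, 1989.

[16] Kenneth Regan: The Topology of Provability in Complexity Theory. *Journal of Computer and System Sciences* 36 (1988) 384–432.

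[17] Christian Rosendal: Cofinal Families of Borel Equivalence Relations and Quasiorders. *Journal of Symbolic Logic* 70 (2005) 1325–1340.

[18] Uwe Schöning: A Uniform Approach to Obtain Diagonal Sets in Complexity Classes. *Theoretical Computer Science* 18 (1982) 95–103.

[19] Frank Stephan: On One-Sided Versus Two-Sided Classification. *Archive for Mathematical Logic* 40 (2001) 489–513.

[20] Rolf Wiehagen and Carl Smith: Generalization versus Classification. *Journal of Experimental and Theoretical Artificial Intelligence* 7 (1995).
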